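# $\alpha\mathrm{TV}-\beta L^2$ regularization: piecewise constant minimizers and sharp recovery of smooth edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear ill-posed problems on a bounded convex planar domain with the non-convex regularization term $\alpha\mathrm{TV}(\cdot)-\beta\|\cdot\|_{L^2}$, a counterpart for images of the $\alpha\ell_1-\beta\ell_2$ penalty. The term is weakly lower semi-continuous exactly when $\beta/\alpha\le2\sqrt\pi$, and the method is well-posed below this value. For a compact operator, $\beta>0$ and arbitrary data, every local minimizer is a finite linear combination of indicator functions of Jordan domains.

The main theorem concerns piecewise constant images whose edges are disjoint smooth closed curves, and a fixed ratio $0<\beta/\alpha<2\sqrt\pi$. For a small noise level $\delta$ and $\alpha\sim\delta$, every global minimizer reproduces each edge as a single jump along a nearby curve, up to a remainder that is small uniformly and in total variation. The remainder is $O(\delta)$ for a class of finitely smoothing operators. It decays faster than every power of $1/|\log\delta|$ for a class of convolutions that includes Gaussian blur. No non-degenerate dual certificate is assumed, and for Gaussian blur no source condition is needed. For operators that smooth by $a>2$ derivatives we obtain the $L^1$ rate $O(\delta^{1/2+1/(2a+1)})$. For $a>4$ and a suitable equivalent data norm, no *a priori* parameter choice gives total variation regularization a worst-case rate better than $\delta^{1/2}$.

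Keywords: non-convex regularization, total variation, isoperimetric inequality, sparsity, edge recovery, deconvolution

## 1. Introduction

We consider the reconstruction of an image $u^\dagger$ from an ill-posed equation

$$Au=y,\tag{1.1}$$

where $\Omega\subset\mathbb R^2$ is bounded, open and convex, $Y$ is a Hilbert space, and $A:L^2(\Omega)\to Y$ is linear and bounded. The available data satisfy $\|y^\delta-y\|_Y\le\delta$, where $y=Au^\dagger$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. For images with edges, the standard method is total variation regularization ([1, 2]),

$$\min_u\ \tfrac12\|Au-y^\delta\|_Y^2+\alpha\mathrm{TV}(u).\tag{1.2}$$

Total variation is often regarded as an $\ell_1$-norm for images, with piecewise constant functions in the role of sparse vectors. This is only partly justified. In [3, 4] it is shown that (1.2) has a piecewise constant minimizer when $Y$ is finite-dimensional. For infinite-dimensional data, the unique minimizer may be smooth. In [5, 6], Hausdorff convergence of level lines is proved under a source condition, which still allows an edge to be reconstructed as a narrow ramp or staircase. In [7], the number of pieces is recovered exactly under a non-degenerate source condition. For Gaussian blur, however, the source condition alone makes the curvature of each edge the restriction of an analytic function, so that the edges must be analytic.

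Non-convex penalties are a natural remedy. Sharp edges in discrete non-convex models are analyzed in [8], and a difference of norms of the discrete gradient is used in [9]. In function spaces, a non-convex function of the gradient destroys lower semi-continuity; see [10]. Mumford–Shah models charge the length of the jump set instead, and their regularization theory uses additional *a priori* constraints ([11, 12]).

For sequences, Ding and Han [13] studied the penalty $\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2}$, which originates in [14, 15]. For $\alpha>\beta\ge0$ they proved well-posedness, sparsity of minimizers, and the rate $O(\delta)$ under a source condition. We start from the observation that $\|x\|_{\ell_1}-\|x\|_{\ell_2}$ is the deficit in the sharp embedding of $\ell_1$ into $\ell_2$. For planar images, the corresponding embedding is the isoperimetric inequality

$$\eta^*\|u\|\le\mathrm{TV}(u),\qquad\eta^*:=2\sqrt\pi.\tag{1.3}$$

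This suggests subtracting the norm of the image itself, rather than a norm of its gradient:

$$\min_u\ \mathcal J(u)=\tfrac12\|Au-y^\delta\|_Y^2+\alpha\mathcal R_\eta(u),\qquad\mathcal R_\eta(u):=\mathrm{TV}(u)-\eta\|u\|,\tag{1.4}$$

where $\alpha>0$, $\beta\ge0$ and $\eta=\beta/\alpha$.

We show that (1.4) is well-posed for $\eta<\eta^*$, and that any $\eta\in(0,\eta^*)$ gives it three properties that (1.2) lacks.

1. If $A$ is compact, every local minimizer has finitely many pieces, whatever the data (theorem 2.5).
2. Suppose that $u^\dagger$ is piecewise constant with disjoint smooth closed edges, and that $A$ belongs to one of two classes of smoothing operators, which include Gaussian blur. For small noise and a standard parameter choice, every minimizer recovers each edge as one jump of asymptotically correct height (theorem 3.7). This is the main result.
3. For such images and operators of smoothing order $a>2$, the $L^1$ error is $O(\delta^{1/2+1/(2a+1)})$ (corollary 3.9). This class contains problems for which (1.2) cannot improve on $\delta^{1/2}$ with any *a priori* parameter choice (proposition 4.1).

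The mechanism behind the second property is an attraction between nested level lines. The negative term pulls them together with a force that does not decay with their distance. The competing forces, from curvature and from the data, are almost equal on two nearby lines. For severely ill-posed problems the dual variable may be unbounded, and we show that the force it produces still grows only like a power of $|\log\delta|$.

Several ingredients have precedents. The lower semi-continuity is an instance of concentration-compactness ([16]). The proof of theorem 2.5 combines the face structure used in [3, 4] with a second-order condition. Its closest analogue is in [17], where a concave penalty on measures gives finitely supported local solutions for infinite data. The error estimates use Bregman distances as in [18] and a variational inequality as in [19]. Concave quadratic terms have long been used to enforce binary values ([20]).

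Section 2 treats well-posedness and sparsity. Section 3 proves the results on edges and convergence rates. Section 4 compares the method with (1.2).

## 2. Regularizing properties

### 2.1. Preliminaries

Functions on $\Omega$ are extended by zero, and $\mathrm{TV}(u)=|Du|(\mathbb R^2)\in[0,\infty]$. We write $|G|$, $P(G)$ and $1_G$ for the measure, perimeter and indicator function of a set $G$. We use standard facts from [21, 22]: the coarea formula $\mathrm{TV}(u)=\int_{\mathbb R}P(\{u>t\})\,\mathrm dt$; the embeddings of $BV$ on bounded Lipschitz sets into $L^2$ and, compactly, into $L^1$; and the inequality $P(G\cap\Omega)\le P(G)$ for bounded $G$, which follows from convexity.

**Definition 2.1.** A function $u$ is a local minimizer if $\mathcal J(u)<\infty$ and $u$ minimizes $\mathcal J$ on an $L^2$-neighborhood of $u$. For $u\ne0$ we set

$$w=\frac{y^\delta-Au}{\alpha},\qquad g=A^*w,\qquad p=g+\eta\frac{u}{\|u\|}.\tag{2.1}$$

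**Lemma 2.2 (Optimality condition).** *A local minimizer $u\neq0$ satisfies*

$$|\langle p,\phi\rangle|\le\mathrm{TV}(\phi)\quad\forall\phi\in L^2(\Omega),\qquad\langle p,u\rangle=\mathrm{TV}(u).\tag{2.2}$$

**Proof.** The functional $\mathcal J-\alpha\mathrm{TV}$ is differentiable at $u$ with gradient $-\alpha p$. Hence $p\in\partial\mathrm{TV}(u)$, which is (2.2) because $\mathrm{TV}$ is even and one-homogeneous. ∎

**Lemma 2.3 (Weak lower semi-continuity).** *If $u_n\rightharpoonup u$ in $L^2(\Omega)$, then*

$$\liminf_n\big[\mathcal R_\eta(u_n)-(\eta^*-\eta)\|u_n-u\|\big]\ge\mathcal R_\eta(u).\tag{2.3}$$

*The functional $\mathcal R_\eta$ is weakly sequentially lower semi-continuous if and only if $\eta\le\eta^*$.*

**Proof.** We may assume that $\mathrm{TV}(u_n)$ is bounded, so that $u_n\to u$ in $L^1$. Let $u^M$ denote the truncation of $u$ to $[-M,M]$. Then $u_n^M\to u^M$ in $L^2$. The coarea formula and (1.3) give

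$$\mathrm{TV}(u_n)=\mathrm{TV}(u_n^M)+\mathrm{TV}(u_n-u_n^M)\ge\mathrm{TV}(u_n^M)+\eta^*\big(\|u_n-u\|-\|u-u_n^M\|\big).$$

Letting first $n$ and then $M$ tend to infinity, we obtain

$$\liminf_n\big[\mathrm{TV}(u_n)-\eta^*\|u_n-u\|\big]\ge\mathrm{TV}(u).$$

Since $\|u_n\|\le\|u\|+\|u_n-u\|$, this proves (2.3), and hence lower semi-continuity for $\eta\le\eta^*$.

For $\eta>\eta^*$, let $u_n$ be $n$ times the indicator function of a disc of radius $1/n$ in $\Omega$. Then $u_n\rightharpoonup0$, but $\mathcal R_\eta(u_n)=\sqrt\pi(\eta^*-\eta)<0$. ∎

### 2.2. Well-posedness of regularization

**Theorem 2.4 (Existence, stability and convergence).** *Let $0\le\eta<\eta^*$.*

*(i) Problem (1.4) has a solution.*

*(ii) If $y_n\to y^\delta$, any sequence of minimizers for the data $y_n$ has a subsequence converging in $L^2$ to a minimizer for $y^\delta$.*

*(iii) Let $A$ be injective and $\mathrm{TV}(u^\dagger)<\infty$. If $Au_n\to y$ and $\limsup_n\mathcal R_\eta(u_n)\le\mathcal R_\eta(u^\dagger)$, then $u_n\to u^\dagger$ in $L^2$. In particular, minimizers converge to $u^\dagger$ when $\alpha\to0$ and $\delta^2/\alpha\to0$.*

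*If instead $\eta>\eta^*$ and $A$ is compact, then $\inf\mathcal J=-\infty$.*

**Proof.** By (1.3), $\mathcal R_\eta(u)\ge(\eta^*-\eta)\|u\|$. Thus minimizing sequences, and the sequences in (ii) and (iii), have weakly convergent subsequences. Lemma 2.3 gives (i).

In (ii), lower semi-continuity shows that the weak limit $u$ is a minimizer and that the minimal values converge to $\mathcal J(u)$. Both terms of $\mathcal J$ are lower semi-continuous, so $\mathcal R_\eta(u_n)\to\mathcal R_\eta(u)$. Now (2.3) gives strong convergence.

In (iii), injectivity identifies every weak limit as $u^\dagger$, and (2.3) again gives strong convergence. Minimizers satisfy the hypotheses because $\mathcal J(u)\le\mathcal J(u^\dagger)\le\delta^2/2+\alpha\mathcal R_\eta(u^\dagger)$.

Finally, for the sequence at the end of the proof of lemma 2.3, compactness gives $\mathcal J(tu_n)\to\frac12\|y^\delta\|_Y^2+t\alpha\sqrt\pi(\eta^*-\eta)$ for every $t>0$. ∎

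### 2.3. Structure of the regularized solution

For compact $A$ and $t>0$, let $n_A(t)$ be the number of eigenvalues of $A^*A$ in $[t,\infty)$, counted with multiplicity.

**Theorem 2.5 (Sparsity).** *Let $A$ be compact and $\beta>0$. Every local minimizer $u\ne0$ has a representation*

$$u=\sum_{j=1}^nb_j1_{G_j},\qquad\mathrm{TV}(u)=\sum_{j=1}^n|b_j|P(G_j),\qquad n\le1+n_A\big(\beta/\|u\|\big),$$

*where each $G_j\subset\Omega$ is the interior of a rectifiable Jordan curve.*

**Proof.** Call $v\in L^2(\Omega)$ a *part* of $u$ if $\mathrm{TV}(v)+\mathrm{TV}(u-v)=\mathrm{TV}(u)$, and let $V$ be the linear span of the parts. By (2.2), the set $K=\{v:\langle p,v\rangle=\mathrm{TV}(v)\}$ is a convex cone that contains all parts. If $v_1,\dots,v_k$ are parts and $\sum|t_j|\le1$, then

$$u+\sum_jt_jv_j=\Big(1-\sum_{t_j<0}|t_j|\Big)u+\sum_{t_j>0}t_jv_j+\sum_{t_j<0}|t_j|(u-v_j)\in K.$$

Therefore $t\mapsto\mathrm{TV}(u+tv)$ is affine near zero for each $v\in V$. The second derivative of $\mathcal J(u+tv)$ at zero is nonnegative, that is,

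$$\|Av\|_Y^2\ge\frac{\beta}{\|u\|}\Big(\|v\|^2-\frac{\langle u,v\rangle^2}{\|u\|^2}\Big)\qquad\forall v\in V.$$

The min–max principle, applied to $V\cap u^\perp$, gives $\dim V\le1+n_A(\beta/\|u\|)$.

By the coarea formula, $(u-t)_+$ is a part for every $t>0$. Suppose that $c_1,\dots,c_k$ belong to the essential range of $u$ and $0<t_1<c_1<\dots<t_k<c_k$. The matrix $((c_i-t_j)_+)$ is triangular with positive diagonal, so the functions $(u-t_j)_+$ are linearly independent. The same argument applies to $-u$. Hence $u$ takes finitely many values. It is then a finite sum of multiples of indicator functions of bounded level sets, and $\mathrm{TV}$ is additive over this sum.

By [23, corollary 1], the essential boundary of a bounded planar set $G$ of finite perimeter splits into countably many rectifiable Jordan curves that overlap only in sets of length zero. Their interiors $G_l$ satisfy $1_G=\sum_l\pm1_{G_l}$ and $P(G)=\sum_lP(G_l)$. Apply this to each level set. The $G_l$ lie in $\Omega$ by convexity, and each signed term, multiplied by the coefficient of its level set, is a part of $u$. The terms belonging to one level set have mutually singular derivatives. They are therefore linearly independent, and so finite in number.

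Thus $u$ is a finite sum of elements of $K\cap V$ of the form $b1_{G_l}$. Carathéodory's theorem for cones reduces the number of terms to at most $\dim V$. Additivity of $\mathrm{TV}$ holds because $\mathrm{TV}$ is linear on $K$. ∎

**Lemma 2.6 (Level lines).** *Let $A$ be compact and $0<\eta<\eta^*$. Let $u\ne0$ be a local minimizer with $g\in L^\infty$, and let $\Lambda\ge\eta^*\|g\|_\infty/(\eta^*-\eta)$. If $t\ne0$ is not a value of $u$, then, up to a null set, $\{u>t\}$ is bounded by finitely many disjoint $C^1$ Jordan curves. Each has length at least $2\pi/\Lambda$, and its normal is $\Lambda$-Lipschitz in arc length.*

**Proof.** Put $G=\{u>t\}$ if $t>0$ and $G=\{u<t\}$ if $t<0$. The coarea formula, (2.2) and theorem 2.5 give $P(G)=\operatorname{sign}(t)\int_Gp$. Hence

$$\eta^*|G|^{1/2}\le P(G)\le\|g\|_\infty|G|+\eta|G|^{1/2}.$$

Also $|t||G|^{1/2}\le\|u\|$. It follows that $\|u\|_\infty\le\|u\|\|g\|_\infty/(\eta^*-\eta)$, and so $\|p\|_\infty\le\Lambda$.

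For any bounded $G'\subset\mathbb R^2$ we have $|\int_{G'}p|\le P(G'\cap\Omega)\le P(G')$. Thus

$$P(G)\le P(G')+\Lambda|G\triangle G'|.$$

A planar set with this property has a $C^1$ boundary ([22, theorems 21.8 and 28.1]). Varying a local graph $f$ gives $|(f'/\sqrt{1+f'^2})'|\le\Lambda$ in the sense of distributions. This is the bound on the normal. The normal of a Jordan curve turns through $2\pi$, which gives the bound on the length. ∎

## 3. Recovery of edges

### 3.1. Assumptions and a variational inequality

Throughout this section, $\eta\in(0,\eta^*)$ is fixed and the following two assumptions hold.

**Assumption 3.1.** *The exact solution is $u^\dagger=\sum_{i=1}^Na_i1_{E_i}$, where $N\ge1$, $a_i\ne0$, and the $E_i$ are the interiors of pairwise disjoint $C^\infty$ Jordan curves $\Gamma_i\subset\Omega$.*

The sets $E_i$ may be nested. There is no condition on the signs of the $a_i$, and the distance between the curves need not be large relative to the blur.

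**Assumption 3.2.** *One of the following holds.*

*Case 1. $C_c^\infty(\Omega)\subset R(A^*)\subset C^{0,\theta}(\overline\Omega)$ for some $\theta\in(0,1]$.*

*Case 2. $Y=L^2(\mathbb R^2)$ and $Au=k*u$, where, for some $b\ge1$ and $C>0$,*

$$C^{-1}\exp(-|\xi|^b)\le|\hat k(\xi)|\le C\exp(-|\xi|^{1/b}).$$

The first inclusion in case 1 plays the role of the condition $e_i\in R(A^*)$ in [13]. Case 1 contains the solution operator of the Poisson equation with zero boundary values. It also contains convolutions with $|\hat k(\xi)|\asymp(1+|\xi|)^{-a}$, $a>1$, for which $R(A^*)=H^a(\Omega)$. Case 2 contains the Gaussian and Poisson kernels, and there we put $\theta=1$.

In both cases $A^*:Y\to C^{0,\theta}(\overline\Omega)$ is bounded, by the closed graph theorem. Hence $A$ is compact and $\|A\phi\|_Y\le C\|\phi\|_{L^1}$. In both cases $A$ is also injective. We set

$$\varepsilon_\delta=\delta\ \text{ in case 1},\qquad\varepsilon_\delta=|\log\delta|^{-m}\ \text{ in case 2},$$

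where $m>0$ is arbitrary but fixed.

**Definition 3.3.** Fix $0<\tau_1\le\tau_2$. A local minimizer $u$ with $\mathcal J(u)\le\mathcal J(u^\dagger)$ is called *admissible* if one of the following rules holds:

(a) the *a priori* rule $\tau_1\delta\le\alpha\le\tau_2\delta$;

(b) the discrepancy principle $\tau_1\delta\le\|Au-y^\delta\|_Y\le\tau_2\delta$, with $\tau_1>1$.

Under rule (a), every global minimizer is admissible. The constants $c,C>0$ below may depend on $A$, $\Omega$, $u^\dagger$, $\eta$, $\tau_1$, $\tau_2$ and $m$. They do not depend on $\delta$, $y^\delta$, $\alpha$ or $u$.

We need some geometric notation. Let $\Gamma=\bigcup_i\Gamma_i$ and $T_\rho=\{\operatorname{dist}(\cdot,\Gamma)<\rho\}$. Let $c_i^-<c_i^+$ be the values of $u^\dagger$ on the two sides of $\Gamma_i$. Let $d$ be the signed distance to $\Gamma$, positive on the side of $c_i^+$. Fix $r_0$ so small that $T=T_{r_0}$ consists of tubes $T^i$ with disjoint closures in $\Omega$, near which $d$ is smooth.

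If $s$ is arc length on $\Gamma_i$ and $\kappa$ is the signed curvature, the coordinates $(s,d)$ on $T^i$ have Jacobian $1-\kappa(s)d$. We replace $d$ by $\sigma=d-\kappa(s)d^2/2$, so that the area element becomes $\mathrm ds\,\mathrm d\sigma$.

Choose $\psi\in C_c^\infty(-r_0,r_0)$ with $\psi(0)=1$ and $0\le\psi(t)\le1-ct^2$ for $|t|<r_0$. Put $z=\psi(d)\nabla d$ on $T$ and $z=0$ elsewhere. Let $\nu$ be the inner normal of $\{u>t\}$, and define

$$\mathcal E(u)=\mathrm{TV}(u)+\langle\operatorname{div}z,u\rangle=\int_{\mathbb R}\mathcal E_t\,\mathrm dt,\qquad\mathcal E_t=\int_{\partial^*\{u>t\}}(1-z\cdot\nu)\,\mathrm d\mathcal H^1.\tag{3.1}$$

Then $\mathcal E(u^\dagger)=0$. Since $1-z\cdot\nu=\frac12|\nu-z|^2+\frac12(1-|z|^2)$, we have

$$1-z\cdot\nu\ge c\,e^2\quad\text{on }\overline\Omega,\qquad e:=\operatorname{dist}(\cdot,\Gamma)+|\nu-z|.\tag{3.2}$$

We write $v=u-u^\dagger$. The symbol $[v]$ denotes a finite sum $\sum_j|\langle\phi_j,v\rangle|$, with test functions $\phi_j\in C_c^\infty(\Omega)$ that do not depend on $u$. Like $C$, it may change from line to line.

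**Lemma 3.4.** *There is $\tau>0$ such that every $u$ with $\mathrm{TV}(u)<\infty$ and $\|v\|\le\tau$ satisfies*

$$\tfrac12\mathcal E(u)\le\mathcal R_\eta(u)-\mathcal R_\eta(u^\dagger)+[v],\qquad\|v\|_{L^1(\Omega\setminus T)}\le\mathcal E(u)+[v].\tag{3.3}$$

**Proof.** We first show that, for fixed $\rho\in(0,r_0]$ and $\gamma>0$,

$$\|v\|_{L^1(\Omega\setminus T_\rho)}\le\gamma\mathcal E(u)+[v].\tag{3.4}$$

Let $O=\Omega\setminus\overline{T_\rho}$, and let $\{\phi_j\}\subset C_c^\infty(O)$ be dense in $C_0(O)$. For each $\gamma'>0$ there is $n$ such that

$$\|f\|_{L^1(O)}\le\gamma'|Df|(O)+n\sum_{j\le n}|\langle\phi_j,f\rangle|\qquad\forall f\in BV(O).$$

Otherwise, the compact embedding would produce a function of $L^1$-norm one that annihilates every $\phi_j$. By (3.2), $|Dv|(O)=|Du|(O)\le C\rho^{-2}\mathcal E(u)$. This proves (3.4), and with it the second inequality in (3.3).

Define $\omega=(u-c_i^+)_++(c_i^--u)_+$ on $T^i$, and $\omega=|v|$ on $\Omega\setminus T$. Then $0\le\omega\le|v|$. Restrict the integrals in (3.1) to $T^i$ and to $t>c_i^+$. Since $z$ has compact support in $T$, integration by parts gives

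$$|D(u-c_i^+)_+|(T^i)\le\mathcal E(u)+C\|\omega\|_{L^1}.$$

The levels $t<c_i^-$ give the same bound for $(c_i^--u)_+$. The embedding $BV\subset L^2$, applied on $T$ and on $\Omega\setminus\overline T$, now yields

$$\|\omega\|\le C_0\big(\mathcal E(u)+\|\omega\|_{L^1}\big).$$

On the other hand,

$$\|\omega\|_{L^1}\le|T_\rho|^{1/2}\|\omega\|+\|v\|_{L^1(\Omega\setminus T_\rho)}.$$

Given $\gamma\le1/2$, choose $\rho$ with $C_0|T_\rho|^{1/2}\le\gamma$. Together with (3.4), these two estimates give

$$\|\omega\|_{L^1}\le4\gamma\mathcal E(u)+[v],\qquad\|\omega\|\le3C_0\mathcal E(u)+[v].\tag{3.5}$$

Choose $\bar u\in C_c^\infty(\Omega)$ equal to $(c_i^-+c_i^+)/2$ on $T^i$. On $T^i$,

$$u^2-(u^\dagger)^2-2\bar uv=(u-c_i^+)(u-c_i^-)\le|a_i|\omega+\omega^2.$$

Outside $T$, the left side equals $v^2+2(u^\dagger-\bar u)v\le C\omega+\omega^2$. We integrate, and use (3.5) and $\|\omega\|^2\le\|v\|\|\omega\|$. For $\|v\|\le1$ this gives

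$$\|u\|-\|u^\dagger\|\le\frac{\|u\|^2-\|u^\dagger\|^2}{2\|u^\dagger\|}\le C_1(\gamma+\|v\|)\mathcal E(u)+[v],$$

with $C_1$ independent of $\gamma$. Finally, $\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)=\mathcal E(u)-\langle\operatorname{div}z,v\rangle$. The first inequality in (3.3) follows when $\tau\le1$ and $\eta C_1(\gamma+\tau)\le1/2$. ∎

### 3.2. Estimates for the regularized solution

**Lemma 3.5.** *Admissible functions converge to $u^\dagger$ in $L^2$, uniformly as $\delta\to0$. For small $\delta$ they satisfy*

$$\mathcal E(u)+\|v\|_{L^1(\Omega\setminus T)}\le C\varepsilon_\delta.\tag{3.6}$$

*Moreover, $\|Av\|_Y\le C\delta$ and $\|w\|_Y\le C$ in case 1, and $\|w\|_Y\le C/\delta$ in case 2.*

**Proof.** Put $\varrho=\|Au-y^\delta\|_Y$. From $\mathcal J(u)\le\mathcal J(u^\dagger)$ we get

$$\tfrac12\varrho^2+\alpha\big(\mathcal R_\eta(u)-\mathcal R_\eta(u^\dagger)\big)\le\tfrac12\delta^2.\tag{3.7}$$

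Since $\mathcal R_\eta\ge0$, either rule gives $\varrho\le C\sqrt\delta$ and $\mathcal R_\eta(u)\le\mathcal R_\eta(u^\dagger)+C\delta$. Theorem 2.4(iii) proves the convergence. Thus lemma 3.4 applies, and (3.6) follows once we know that $[v]\le C\varepsilon_\delta$.

*Case 1.* The test functions belong to $R(A^*)$, so $[v]\le C\|Av\|_Y\le C(\varrho+\delta)$. By (3.3) and (3.7),

$$\varrho^2-\delta^2\le C\alpha(\varrho+\delta),\qquad\text{that is,}\qquad\varrho\le\delta+C\alpha.$$

Under rule (a) this gives $\varrho\le C\delta$, and under rule (b) it gives $\alpha\ge c\delta$. Both bounds therefore hold under either rule. The assertions follow, since $\|w\|_Y=\varrho/\alpha$.

*Case 2.* Split Parseval's identity at $|\xi|=\rho$. For $\phi\in C_c^\infty(\Omega)$ and every $l>0$,

$$|\langle\phi,v\rangle|\le C\exp(\rho^b)\|Av\|_Y+C_l\rho^{-l}\|v\|.$$

Taking $\rho^b=|\log\delta|/4$ and $l=bm$ gives $[v]\le C\varepsilon_\delta$. Under rule (a), $\|w\|_Y\le C\delta^{-1/2}$. Under rule (b), (3.7) implies $\alpha\ge c\delta^2$, so $\|w\|_Y\le C/\delta$. ∎

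In case 2, the bound on $w$ is too weak to be used directly. We combine it with the optimality condition.

**Lemma 3.6.** *For small $\delta$, admissible functions satisfy $\|g\|_{C^{0,\theta}(\overline\Omega)}\le C$ in case 1, and $\|g\|_{C^1(\overline\Omega)}\le C|\log\delta|^{8b}$ in case 2.*

**Proof.** Case 1 follows from lemma 3.5. In case 2, $g$ is the restriction to $\Omega$ of the function with Fourier transform $\overline{\hat k}\,\hat w$. Split this function at the frequency $\rho=(4|\log\delta|)^b$. By the Cauchy–Schwarz inequality, the high-frequency part has $C^1$-norm at most

$$C\|w\|_Y\exp(-\rho^{1/b}/2)\le C\delta.$$

The directional derivatives of order $j$ of the low-frequency part are bounded by $C\rho^j/\delta$. Let $Q$ be its Taylor polynomial of degree $n=\lceil C_2\rho\rceil$ at a point of $\Omega$. The Taylor remainder has $C^1(\overline\Omega)$-norm at most $C\delta^{-1}\rho(\rho\operatorname{diam}\Omega)^n/n!$. This tends to zero if the constant $C_2$ is large enough. Hence $\|g-Q\|_{C^1(\overline\Omega)}\le1$ for small $\delta$.

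By (2.2) and (1.3), $|\langle g,\phi\rangle|\le2\mathrm{TV}(\phi)$. Therefore $|\langle Q,\phi\rangle|\le C\,\mathrm{TV}(\phi)$, and the choice $\phi=Q1_\Omega$ gives

$$\|Q\|^2\le C\|Q\|_{C^1(\overline\Omega)}.$$

Markov's inequality on a convex body ([24]) states that $\|\nabla Q\|_\infty\le Cn^2\|Q\|_\infty$, with both norms taken over $\Omega$. It implies that $|Q|\ge\|Q\|_\infty/2$ on a subset of $\Omega$ of area at least $cn^{-4}$. Thus $n^{-4}\|Q\|_\infty^2\le Cn^2\|Q\|_\infty$. We conclude that $\|Q\|_\infty\le Cn^6$ and $\|Q\|_{C^1(\overline\Omega)}\le Cn^8$. ∎

### 3.3. Sharp edges and convergence rate

**Theorem 3.7 (Sharp edges).** *Let assumptions 3.1 and 3.2 hold, and let $0<\eta<2\sqrt\pi$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$ and $\|y^\delta-y\|_Y\le\delta$, every admissible $u$ has the form*

$$u=\hat u+r,\qquad\hat u=\sum_{i=1}^Na_i1_{E_i^\delta},\qquad\|r\|_\infty+\mathrm{TV}(r)\le C\varepsilon_\delta.\tag{3.8}$$

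*Here $E_i^\delta$ is the interior of a $C^1$ curve $\sigma=h_i(s)$ in $T^i$, and*

$$\|h_i\|_{H^1(\Gamma_i)}^2\le C\varepsilon_\delta.\tag{3.9}$$

*Moreover, $\{u>t\}=\{\hat u>t\}$ up to null sets, for all $t$ outside a set of measure at most $C\varepsilon_\delta$.*

**Proof.** By lemma 3.6, we can choose $\Lambda\ge\max(1,\|g\|_{C^{0,\theta}})$ that satisfies the hypothesis of lemma 2.6, with $\Lambda=C$ in case 1 and $\Lambda=C|\log\delta|^{8b}$ in case 2. Put

$$\mu=\mu_0\Lambda^{-1/\theta},$$

where the small constant $\mu_0$ will be fixed in step 3. By theorem 2.5, $u$ has only finitely many distinct level sets, so all integrals over $t$ below are finite sums.

*Step 1. Most level lines are graphs.* Call a level $t\ne0$ *good* if it is not a value of $u$ or of $u^\dagger$, and

- $e\le\mu$ on $\partial\{u>t\}$;
- $\{u>t\}$ and $\{u^\dagger>t\}$ agree outside $\overline{T_\mu}$.

Let $B$ be the set of all other levels.

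By lemma 2.6, $e$ is $C\Lambda$-Lipschitz along each level curve, and each curve has length at least $2\pi/\Lambda$. If the first condition fails, then $e\ge\mu/2$ on an arc of length at least $c\mu/\Lambda$. By (3.2), $\mathcal E_t\ge c\mu^3/\Lambda$.

If the first condition holds, both indicator functions are constant on each component of $\mathbb R^2\setminus\overline{T_\mu}$. If the second condition then fails, they differ on a subset of $\Omega\setminus T$ of area at least $c$. Consequently,

$$|B|\le C\Lambda\mu^{-3}\mathcal E(u)+C\|v\|_{L^1(\Omega\setminus T)}\le C\mu_0^{-3}\varepsilon_\delta.\tag{3.10}$$

In case 2 we have used (3.6) with $m+32b$ in place of $m$.

Let $t$ be good and $\mu_0$ small. Then $|\nu-\nabla d|\le C\mu$ on $\partial\{u>t\}$. A normal segment of $T^i$, traversed in the direction of increasing $d$, can therefore cross this boundary only transversally, and only into $\{u>t\}$. So it crosses at most once. By the second condition, it crosses exactly when $t\in(c_i^-,c_i^+)$. In that case,

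$$\{u>t\}\cap T^i=\{\sigma>h_t(s)\},\qquad h_t\in C^1(\Gamma_i),\qquad|h_t|+|h_t'|\le C\mu.\tag{3.11}$$

For the other good levels, $\{u>t\}$ and $\{u^\dagger>t\}$ agree on $T^i$.

*Step 2. Contraction of the level lines.* The constants in this step do not depend on $\mu_0$. Fix $i$ and put $I=(c_i^-,c_i^+)\setminus B$. For any fixed $\mu_0$, (3.10) gives $|B|\le|a_i|/10$ when $\delta$ is small. Define

$$\bar h=\frac1{|I|}\int_Ih_t\,\mathrm dt,\qquad W=\int_I\int_{\Gamma_i}|h_t-\bar h|\,\mathrm ds\,\mathrm dt.$$

For $0\le\lambda\le1$, set

$$h_t^\lambda=(1-\lambda)h_t+\lambda\bar h,\qquad U_\lambda=\int_I1_{\{\sigma>h_t^\lambda\}}\,\mathrm dt\ \text{ on }T^i,\qquad\zeta=U_\lambda-U_0.$$

The function $\zeta$ is supported in $\{|\sigma|\le C\mu\}$, and we extend it by zero. It satisfies

$$|\zeta|\le|I|,\qquad\|\zeta\|_{L^1}\le\lambda W,\qquad\int\zeta(s,\sigma)\,\mathrm d\sigma=0\quad\text{for every }s.\tag{3.12}$$

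We estimate the change in each of the three terms of $\mathcal J$ when $u$ is replaced by $u+\zeta$.

For the fidelity term, (3.12) allows us to subtract $g(s,0)$ from $g$. Hence $|\langle g,\zeta\rangle|\le C\Lambda\mu^\theta\lambda W$, and

$$\tfrac12\|A(u+\zeta)-y^\delta\|_Y^2-\tfrac12\|Au-y^\delta\|_Y^2=-\alpha\langle g,\zeta\rangle+\tfrac12\|A\zeta\|_Y^2\le C\alpha\mu_0^\theta\lambda W+C\lambda^2W^2.\tag{3.13}$$

For the total variation, write the length of a graph as $\ell(h)=\int L(s,h,h')\,\mathrm ds$. The function $L$ is smooth, and its second derivative in the last variable is positive. Hence $L+C_3h^2$ is jointly convex in $(h,h')$ on a fixed neighborhood of the origin, for a suitable constant $C_3$. Convexity and Jensen's inequality give

$$\int_I\big(\ell(h_t^\lambda)-\ell(h_t)\big)\mathrm dt\le C_3\int_I\!\int_{\Gamma_i}\big(h_t^2-(h_t^\lambda)^2\big)\,\mathrm ds\,\mathrm dt=C_3(2\lambda-\lambda^2)\int_I\!\int_{\Gamma_i}(h_t-\bar h)^2\,\mathrm ds\,\mathrm dt.$$

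By (3.11), the right side is at most $C\mu\lambda W$. On $T^i$ we have $u+\zeta=(u-U_0)+U_\lambda$. The coarea formula gives

$$|D(u-U_0)|(T^i)\le|Du|(T^i)-\int_I\ell(h_t)\,\mathrm dt,\qquad|DU_\lambda|(T^i)\le\int_I\ell(h_t^\lambda)\,\mathrm dt.$$

Therefore

$$\mathrm{TV}(u+\zeta)-\mathrm{TV}(u)\le C\mu_0\lambda W.\tag{3.14}$$

For the $L^2$-norm, note that $U_\lambda^2$ is the integral over $I\times I$ of the indicator function of $\{\sigma>\max(h_t^\lambda,h_{t'}^\lambda)\}$. We use $\max(h,h')=\frac12(h+h')+\frac12|h-h'|$ and the fact that the mean of $h_t^\lambda$ over $I$ does not depend on $\lambda$. This gives

$$\int_{T^i}(U_\lambda^2-U_0^2)=\frac\lambda2\int_I\!\int_I\!\int_{\Gamma_i}|h_t-h_{t'}|\,\mathrm ds\,\mathrm dt\,\mathrm dt'\ge\frac\lambda2|I|W.$$

By step 1 and the layer-cake formula, $|u-U_0-c_i^-|\le|B|$ on $T^i$. Since $\int\zeta=0$ and $|I|\ge|a_i|-|B|$, we obtain

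$$\|u+\zeta\|^2-\|u\|^2=\int_{T^i}(U_\lambda^2-U_0^2)+2\int_{T^i}(u-U_0-c_i^-)\zeta\ge\Big(\frac{|I|}2-2|B|\Big)\lambda W\ge\frac{|a_i|}4\lambda W.$$

The norms $\|u\|$ and $\|u+\zeta\|$ are bounded, so

$$\|u+\zeta\|-\|u\|\ge c\lambda W.\tag{3.15}$$

*Step 3. The level lines coincide.* By (3.12), $\|\zeta\|\to0$ as $\lambda\to0$. Local minimality and (3.13)–(3.15) give, for small $\lambda>0$,

$$0\le\mathcal J(u+\zeta)-\mathcal J(u)\le\alpha\lambda W\big(C\mu_0^\theta+C\mu_0-c\eta\big)+C\lambda^2W^2.$$

Fix $\mu_0$ so that the bracket is negative for every $i$, and then fix $\delta_0$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $W=0$. Thus $h_t=\bar h=:h_i$ for almost every $t\in I$.

Define $\hat u$ by these curves. By step 1, $\{u>t\}=\{\hat u>t\}$ for almost every good level. Hence

$$r=u-\hat u=\int_B\big(1_{\{u>t\}}-1_{\{\hat u>t\}}\big)\,\mathrm dt,$$

and so $\|r\|_\infty\le|B|$. We also have $P(\{u>t\})\le\mathcal E_t+\|\operatorname{div}z\|_{L^1}$ and $P(\{\hat u>t\})\le C$. Therefore $\mathrm{TV}(r)\le\mathcal E(u)+C|B|$. Now (3.6) and (3.10) prove (3.8) and the assertion on level sets.

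Finally, $e\ge c(|h_i|+|h_i'|)$ on the graph of $h_i$. By (3.2), $\mathcal E(u)\ge c|I|\,\|h_i\|_{H^1}^2$, which proves (3.9). ∎

**Remark 3.8.** By (3.9), the reconstructed edges lie within distance $C\sqrt{\varepsilon_\delta}$ of the true ones. The uniform bound in (3.8) holds up to the reconstructed edges, so it excludes both intermediate gray values and overshoots of size greater than $C\varepsilon_\delta$. In contrast to the result of [7] under its non-degeneracy condition, we do not assert that there are no additional pieces. They are confined to the remainder $r$.

**Corollary 3.9 (Convergence rate).** *Let assumption 3.1 hold, let $0<\eta<2\sqrt\pi$, and let $R(A^*)=H^a(\Omega)$ with $a>2$. For small $\delta$, every admissible $u$ satisfies*

$$\|u-u^\dagger\|_{L^1}\le C\delta^{\frac12+\frac1{2a+1}}.$$

**Proof.** Case 1 applies. Let $f$ have norm one in $H^{a-1/2}(\Gamma_i)$. Extend it to a function $F$ supported in $T^i$ with $\|F\|_{H^a}\le C$. Then $\|F\|_{C^1}\le C$. By the open mapping theorem, $F=A^*w_F$ with $\|w_F\|_Y\le C$. Lemma 3.5 and (3.8) give

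$$|\langle F,\hat u-u^\dagger\rangle|\le C\|Av\|_Y+C\|r\|_\infty\le C\delta.$$

On the other hand,

$$\langle F,\hat u-u^\dagger\rangle=-|a_i|\int_{\Gamma_i}\int_0^{h_i(s)}F\,\mathrm d\sigma\,\mathrm ds=-|a_i|\int_{\Gamma_i}fh_i\,\mathrm ds+O\big(\|h_i\|_{L^2}^2\big).$$

With (3.9), we conclude that $\|h_i\|_{H^{1/2-a}}\le C\delta$. By interpolation,

$$\|h_i\|_{L^2}\le C\|h_i\|_{H^{1/2-a}}^{\frac2{2a+1}}\|h_i\|_{H^1}^{\frac{2a-1}{2a+1}}\le C\delta^{\frac12+\frac1{2a+1}}.$$

The result follows from $\|\hat u-u^\dagger\|_{L^1}=\sum_i|a_i|\|h_i\|_{L^1}$ and (3.8). ∎

## 4. Comparison with total variation regularization

We now show that theorems 2.5 and 3.7 and corollary 3.9 fail for $\beta=0$. Their hypotheses in case 1 are unchanged when $Y$ is given an equivalent Hilbert norm. They therefore apply in both parts of the following proposition.

**Proposition 4.1.** *Let assumption 3.1 hold, and let $R(A^*)=H^a(\Omega)$ with $a>4$. There is $c>0$ such that the following statements hold for all small $\delta$.*

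*(i) For every $\alpha\le c\delta$, there are data with $\|y^\delta-y\|_Y\le\delta$ for which the solution $u$ of (1.2) belongs to $C_c^\infty(\Omega)$ and satisfies $\|u-u^\dagger\|_{L^1}\ge c\sqrt\delta$.*

*(ii) There is an equivalent Hilbert norm on $Y$, independent of $\delta$, with the following property. For every $\alpha>0$, there are data of noise level at most $\delta$ for which the solution $u$ of (1.2) satisfies $\|u-u^\dagger\|_{L^1}\ge c\sqrt\delta$. If $\alpha\le c\sqrt\delta$, the data can be chosen so that also $u\in C_c^\infty(\Omega)$.*

**Proof.** The solution of (1.2) is unique because $A$ is injective. Let $\chi$ be smooth and nondecreasing, with $\chi(t)=0$ for $t\le-1$ and $\chi(t)+\chi(-t)=1$. For small $l>0$, define

$$u_l=c_i^-+|a_i|\chi(d/l)\ \text{ on }T^i,\qquad u_l=u^\dagger\ \text{ outside }T.$$

Then $u_l\in C_c^\infty(\Omega)$ and $\|u_l-u^\dagger\|_{L^1}\ge cl$.

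Let $z_0=\psi_0(d)\nabla d$, where $\psi_0\in C_c^\infty(-r_0,r_0)$ takes values in $[0,1]$ and equals one near zero. The function $p_0=-\operatorname{div}z_0$ is a subgradient of $\mathrm{TV}$ at $u^\dagger$ and at every positive multiple of $u_l$. Choose $w_0$ with $A^*w_0=p_0$.

The function $\chi-1_{(0,\infty)}$ is odd. If we test $u_l-u^\dagger$ against a $C^3$ function and expand its product with the Jacobian in powers of $d$, the terms of order zero and two vanish. Since $A^*:Y\to C^3(\overline\Omega)$ is bounded, there is $y_1\in Y$ with

$$Au_l=y+l^2y_1+O(l^4).\tag{4.1}$$

(i) Take $l=c_1\sqrt\delta$ with $c_1$ small, and put $y^\delta=Au_l+\alpha w_0$. Then $u_l$ satisfies the optimality condition of (1.2). By (4.1), the noise level is at most $\delta$ if $c$ is small.

(ii) Since $\langle w_0,y\rangle_Y=\mathrm{TV}(u^\dagger)>0$, we can fix $\tau>0$ such that $q=y-\tau y_1$ satisfies $\langle w_0,q\rangle_Y>0$. The operator

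$$M=\mathrm{Id}-\frac{q\otimes q}{\|q\|_Y^2}+\frac{w_0\otimes w_0}{\langle w_0,q\rangle_Y}$$

is positive definite, differs from the identity by an operator of finite rank, and satisfies $Mq=w_0$. We equip $Y$ with the equivalent inner product $\langle M\cdot,\cdot\rangle_Y$.

Let $c_1$ be small, and suppose first that $\alpha\le c_1\sqrt\delta$. Put

$$\gamma=\max(\alpha,c_1\delta),\qquad l^2=\tau\gamma,\qquad u=(1-\gamma)u_l,\qquad y^\delta=Au+\alpha q.$$

Then $A^*M(y^\delta-Au)=\alpha p_0$, so the smooth function $u$ solves (1.2). By (4.1), $y^\delta-y=(\alpha-\gamma)q+O(\gamma^2)$, which has norm at most $\delta$. Moreover,

$$\|u-u^\dagger\|_{L^1}\ge c\sqrt{\tau\gamma}-C\gamma\ge c'\sqrt\delta.$$

If $\alpha>c_1\sqrt\delta$, take exact data. Either $u=0$, and the assertion is clear, or the optimality condition gives

$$\alpha\mathrm{TV}(u)=\langle M(y-Au),Au\rangle_Y\le C\|u-u^\dagger\|_{L^1}\mathrm{TV}(u).$$

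In the latter case $\|u-u^\dagger\|_{L^1}\ge\alpha/C\ge c_1\sqrt\delta/C$. ∎

## 5. Conclusion

Reading the $\alpha\ell_1-\beta\ell_2$ penalty as the deficit in a sharp embedding leads to a non-convex model for planar images that is well-posed for $\beta/\alpha<2\sqrt\pi$. For compact operators and $\beta>0$, its local minimizers have finitely many pieces. For the operators of assumption 3.2, including Gaussian blur, its minimizers recover the disjoint smooth edges of a piecewise constant image as single jumps when the noise is small. For some finitely smoothing problems, its order of convergence is strictly higher than that of total variation regularization with any *a priori* parameter choice.

Theorem 3.7 does not cover corners or junctions. Nor does it cover the Radon transform with $L^2$ data, whose adjoint does not map into continuous functions, although theorems 2.4 and 2.5 apply to it. We have also not addressed the computation of admissible minimizers. These questions remain open.
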